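# On the Value of Feedback for Molecular Receivers with Many Receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a molecular receiver that observes $N$ ligand receptors, each a two-state Markov channel driven by the same concentration. With one receptor, neither feedback nor input memory increases the capacity. We ask how many extra receptors each of them is worth when $N$ is large. The binding probability ranges over a fixed interval $[a,b]\subset(0,1)$, and the release probability $\beta\in(0,1)$ is fixed. We prove that feedback increases the capacity by $(\kappa+o(1))/N$, and we give a formula for $\kappa>0$. For fixed $k$ and large $N$, a receiver with $N+k$ receptors and no feedback beats one with $N$ receptors and feedback if $k>2\kappa$, and loses if $k<2\kappa$. Input memory, in contrast, is worth a positive fraction of all the receptors. We also determine the capacity up to $o(1)$.

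## I. Introduction

Cells read chemical signals through surface receptors, and molecular communication systems use the same mechanism. A free receptor binds with a probability that depends on the ligand concentration. It is then blind until it releases its ligand, so the channel has memory. The transmitter can respond by correlating its inputs or, given a feedback link, by adapting them to the receptor states. This leads to three capacities, $C_{iid}(N)\le C(N)\le C_{fb}(N)$.

If release is instantaneous, the receiver is a memoryless binomial channel, and Jeffreys' prior is asymptotically optimal [1], [2]. Otherwise it is a channel whose state is its previous output. The feedback capacity of such channels is given by dynamic programming [3], and for some of them feedback is useless [4]. In particular, Thomas and Eckford [5] proved that the three capacities coincide for $N=1$.

The closest works are [6] and [7]. Tahmasbi and Fekri [6] introduced the $N$-receptor model used here and showed that $C_{iid}$ is attained with at most $(N+4)/2$ input values. They observed that the single-receptor argument against feedback fails for $N>1$. Thomas and Eckford [7] treated a birth–death version with binary inputs. They showed that, for fixed $N$, the three capacities agree in the limit of vanishing time step. They also reported numerically that the optimal feedback input depends on the state at positive time steps. Neither work separates $C$ from $C_{fb}$ or from $C_{iid}$.

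In this paper, both gaps are determined for large $N$, with the binding and release parameters fixed. Section IV defines positive constants $\lambda,\kappa,\Delta$ through one integral operator and proves that

$$C(N)=\tfrac12\log\frac{N}{2\pi e}+\log\lambda+o(1),$$

$$C_{fb}(N)-C(N)=\frac{\kappa+o(1)}{N},\qquad C(N)-C_{iid}(N)=\Delta+o(1).$$

We also prove that one more receptor adds $(1+o(1))/(2N)$ to the capacity. Thus feedback is asymptotically worth $2\kappa$ receptors, and input memory is worth $(e^{2\Delta}-1)N$ receptors. This way of pricing a resource follows Bulow and Klemperer's comparison of optimal auctions with one extra bidder [8].

We do not know either capacity to order $1/N$, so we compare them directly. A transmitter without feedback misjudges the number of free receptors because both binding and release are random. The loss due to binding noise turns out to be recovered in full at this order, since later outputs help the receiver to resolve earlier inputs. Only the release noise contributes to $\kappa$.

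Two ideas are borrowed. Turning an entropy-rewarded control problem into an eigenvalue problem is standard [9]. Our Lemma 2 is in the spirit of the bounds that compare Bayes estimators through the Hellinger distance of Gaussian mixtures [10], [11].

Section II collects facts about the binomial channel, and Section III defines the model. The results are proved in Section IV, using three lemmas from the Appendix.

## II. Notations and Preliminaries

Fix $0<a<b<1$ and $0<\beta<1$. Positive constants $A,c$ may depend on these parameters and may change from line to line. A quantity is *negligible* if it decays faster than every power of the large parameter. Logarithms are natural, and $P\psi=\int\psi\,dP$.

We write $D$ for relative entropy and $d(x\|y)$ for its binary version. The Hellinger distance is given by $\mathsf H^2(Q,Q')=\sum_k(\sqrt{Q(k)}-\sqrt{Q'(k)})^2$. It satisfies $\mathsf H^2\le D$ and $\|Q-Q'\|_1\le2\mathsf H$.

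Let $X$ have law $P$ on $[a,b]$. Given $X$, let $B_1,B_2,\dots$ be independent Bernoulli$(X)$ trials, and let $K=B_1+\dots+B_n$. The channel from $X$ to $K$ is $W_n$, and its output law is $PW_n$. Put

$$I_n(P)=I(X;K),\qquad M_n(P)=I_{n+1}(P)-I_n(P).$$

With $\mu_k=\mathbb E[X|K=k]$, the chain rule gives

$$M_n(P)=\mathbb E\,d(X\|\mu_K)=\min_g\mathbb E\,d(X\|g_K).\tag{1}$$

Let $\hat\mu_k=(k+1)/(n+2)$ and $\Phi_n(P)=\mathbb E\,d(\mu_K\|\hat\mu_K)$. Then $M_n+\Phi_n=\mathbb E\,d(X\|\hat\mu_K)$. Given $X=x$, the second moment of $\hat\mu_K-x$ is $x(1-x)/n+O(n^{-2})$, and the third and fourth are $O(n^{-2})$. Taylor's formula and the binomial tail bound give, uniformly in $P$,

$$M_n(P)=\frac1{2n}-\Phi_n(P)+O(n^{-2}).\tag{2}$$

In particular, $0\le M_n(P)\le A/(n+1)$.

**Definition 1.** $P$ is *flat at $n$* if $|2nM_n(P)-1|\le n^{-1/9}$. By (2), this implies $\Phi_n(P)=O(n^{-10/9})$.

For continuous $w$, let $P^*$ attain $\Lambda_n(w)=\max_P\{I_n(P)+Pw\}$. The Kuhn–Tucker conditions say that $D(W_n(\cdot|x)\|P^*W_n)+w(x)\le\Lambda_n(w)$, with equality $P^*$-almost everywhere. Integrating against $P$ gives

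$$\Lambda_n(w)-I_n(P)-Pw\ \ge\ D(PW_n\|P^*W_n),\quad\text{with equality if }P\ll P^*.\tag{3}$$

For $\psi\in C^2[0,1]$ we have $\mathbb E\,\psi(K/n)=P\psi+O(\|\psi\|_{C^2}/n)$. Hence

$$|(P-P')\psi|\le A\|\psi\|_{C^2}\big(\mathsf H(PW_n,P'W_n)+1/n\big).\tag{4}$$

Finally, apply $D(Q\|Q')\ge Qs-\log Q'e^{s}$ to $s(k)=\theta\psi(k/n)$ and expand in $\theta$. For every real $\theta$,

$$D(PW_n\|P'W_n)\ge\theta(P-P')\psi-\frac{\theta^2}2\operatorname{Var}_{P'}\psi-O\big(|\theta|^3+|\theta|/n\big),\tag{5}$$

where the constant depends only on $\|\psi\|_{C^2}$.

## III. Stochastic Model of the Channel

*1) Input.* In [6], the binding probability is a continuous, strictly increasing function of a bounded concentration, with values in $(0,1)$. We therefore take this probability itself as the input $X_t\in[a,b]$.

*2) Output.* The output $Y_t$ lists the states of the $N$ receptors after epoch $t$. Let $\mathcal G_t=\sigma(Y_0,\dots,Y_{t-1})$, and let $U_t$ be the number of unbound receptors in $Y_{t-1}$.

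*3) Channel State Transition.* Given the past and $X_t$, the receptors move independently. An unbound receptor binds with probability $X_t$, and a bound one is released with probability $\beta$. Thus

$$U_{t+1}=U_t-K_t+L_t,\qquad K_t\sim\mathrm{Bin}(U_t,X_t),\quad L_t\sim\mathrm{Bin}(N-U_t,\beta).$$

If a fraction $u$ is unbound and the input is $x$, the next fraction has mean

$$f_x(u)=\beta+\rho(x)u,\qquad\rho(x)=1-\beta-x.$$

On $[0,1]$ we have $|\rho|\le r:=\max(\beta,1-\beta)<1$.

Put $u_-=\min(\beta,1-b)$ and $\mathcal I=\{n:u_-N/2\le n\le N\}$. Whatever the past, $U_{t+1}$ stochastically dominates $\mathrm{Bin}(N,u_-)$. So it lies in $\mathcal I$ except with negligible probability.

*4) Capacity.* Let $\pi_t$ be the law of $X_t$ given $\mathcal G_t$. Given $\mathcal G_t$, the count $K_t$ is sufficient for $X_t$, so $I(X_t;Y_t|\mathcal G_t)=\mathbb E\,I_{U_t}(\pi_t)$.

**Definition 2.** The capacities $C_{fb}$, $C$ and $C_{iid}$ are

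$$\lim_{T\to\infty}\ \sup\ \frac1T\sum_{t=1}^T I(X_t;Y_t|\mathcal G_t).$$

For $C_{fb}$, the input may depend on past inputs and outputs. For $C$, it may depend on past inputs only, and the sum equals $I(X^T;Y^T|Y_0)$. For $C_{iid}$, it is i.i.d.

The first two are the operational capacities, by the finite-alphabet coding theorems [3], [12] and quantization of $[a,b]$. All transition probabilities are bounded below, so the initial state does not affect the limits. We start with each receptor unbound independently with probability $\beta$.

## IV. Results

We first construct the constants. Let $\nu(dx)=dx/\sqrt{x(1-x)}$ on $[a,b]$, and consider the equation

$$\lambda h(u)=\sqrt u\int_a^b h(f_x(u))\,\nu(dx),\qquad 0<u\le1.\tag{6}$$

Given a smooth positive solution, put $v=\log h$. For $u\in[0,1]$, define a probability measure $q_u$ and two functions by

$$q_u(dx)\propto h(f_x(u))\,\nu(dx),\qquad\varphi_u(x)=\rho(x)\,v'(f_x(u)),\qquad J(u)=\operatorname{Var}_{q_u}\varphi_u.$$

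Thus $J$ is the Fisher information of the family $(q_u)$. Differentiating (6) gives

$$v'(u)=\frac1{2u}+q_u\varphi_u.\tag{7}$$

**Proposition 1.**

1. Equation (6) has exactly one solution $(\lambda,h)$ with $h$ positive and continuous and $h(1)=1$. This $h$ is real analytic.
2. $J(u)>0$ for $0<u\le1$.
3. Draw $x\sim q_u$ and an independent standard normal $G$. The Markov chain
$$(u,z)\mapsto\Big(f_x(u),\ \rho(x)z+\sqrt{\beta(1-\beta)(1-u)}\,G\Big)$$
on $[0,1]\times\mathbb R$ has a unique invariant law. If $(u^*,z^*)$ has this law, then
$$\kappa:=\tfrac12\,\mathbb E\big[J(u^*)\,(z^*)^2\big]\in(0,\infty).\tag{8}$$

*Proof.* 1) Let $\Omega$ be the complex $u_-/2$-neighborhood of $[0,1]$. Each $f_x$ with $x\in[a,b]$ maps $\Omega$ into $\Omega\cap\{\operatorname{Re}y>u_-/2\}$. Define

$$\mathcal Sg(y)=\int\sqrt{f_x(y)}\,g(f_x(y))\,\nu(dx).$$

Then $\mathcal S^j1(y)$ is an integral of $\prod_{i=1}^j\sqrt{y_i}$, where $y_0=y$ and $y_i=f_{x_i}(y_{i-1})$. Two orbits with the same inputs are $O(r^i)$ apart at step $i$. Hence $|\mathcal S^j1(y)|\le A\,\mathcal S^j1(u)$ for all $j$, all $y\in\Omega$ and all $u\in[0,1]$.

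The numbers $s_j=\mathcal S^j1(0)$ therefore satisfy $A^{-1}s_is_j\le s_{i+j}\le As_is_j$. By Fekete's lemma, $A^{-1}\le s_j/\lambda^j\le A$ for some $\lambda>0$. By Montel's theorem, the Cesàro means of $\lambda^{-j}\mathcal S^j1$ have a holomorphic limit point $g$. It is positive on $[0,1]$ and satisfies $\mathcal Sg=\lambda g$. Take $h(u)=\sqrt u\,g(u)/g(1)$.

If $(\tilde\lambda,\tilde h)$ is another solution, then $\psi=\tilde h/h$ satisfies $\tilde\lambda\psi(u)=\lambda\int\psi(f_x(u))\,q_u(dx)$. Evaluating at the maximum and minimum of $\psi$ on $[u_-,1]$ gives $\tilde\lambda=\lambda$. The sets of maximizers and minimizers are then closed and invariant under $f_a$, so both contain its fixed point. Thus $\psi$ is constant on $[u_-,1]$, and hence on $(0,1]$.

2) If $J(u)=0$, then $(y-\beta)v'(y)$ is constant on an interval, and by analyticity on $(0,1]$. Its value at $y=\beta$ is zero. So $v'\equiv0$, which contradicts (7).

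3) The chain is Feller, and $|\rho|\le r$ keeps every moment of $z$ bounded. So an invariant law with finite moments exists.

Couple two copies with the same $G$ and with maximally coupled inputs. The inputs agree with probability at least $\max(c,1-A|u-u'|)$, and each agreement contracts the distance by $r$. From any pair of states, they therefore agree forever with probability bounded below. Hence they almost surely agree eventually, which proves uniqueness.

Finally, $u_-\le u^*\le\max(\beta,1-a)<1$. Together with part 2, this gives $\kappa>0$. ∎

We extend $\varphi_u(x)$ to a smooth function of $(u,x)\in[0,1]^2$, so that (4) and (5) apply to it uniformly in $u$.

Next we set up the dynamic program, as in [3]. For $V:\{0,\dots,N\}\to\mathbb R$, write

$$w_n(x)=\mathbb E[V(U_{t+1})\,|\,U_t=n,X_t=x],\qquad F(n,P)=I_n(P)+Pw_n.$$

Since the transition probabilities are bounded below, $V\mapsto\max_PF(\cdot,P)$ is a contraction in the seminorm $\max V-\min V$. So there are $\gamma$ and $V$ with $V(N)=0$ and

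$$\gamma+V(n)=\max_PF(n,P)=\Lambda_n(w_n).$$

Fix maximizers $P_n$, and define the *regret* $R(n,P)=F(n,P_n)-F(n,P)\ge0$. For every input, telescoping gives

$$\sum_{t=1}^T\mathbb E\,I_{U_t}(\pi_t)=T\gamma-\sum_{t=1}^T\mathbb E\,R(U_t,\pi_t)+\mathbb EV(U_1)-\mathbb EV(U_{T+1}).\tag{9}$$

The feedback input $X_t\sim P_{U_t}$ has zero regret, so $C_{fb}=\gamma$. Thus $C_{fb}-C$ is the least long-run average regret without feedback.

**Proposition 2.** All regrets are $O(\log N)$. Moreover, as $N\to\infty$, the following hold uniformly in $n\in\mathcal I$, with $u=n/N$.

1. $\gamma=\frac12\log\frac N{2\pi e}+\log\lambda+o(1)$. Also $V(n)=v(u)+o(1)$, and $w_n(x)=v(f_x(u))+o(1)$ uniformly in $x$.
2. $P_n\psi=q_u\psi+o(1)$ uniformly over 1-Lipschitz $\psi$. Also $2jM_j(P_n)=1+O(N^{-1/8})$ for $|j-n|\le N^{2/3}$, so $P_n$ is flat at these $j$.
3. For $n<N$, the difference $\nabla V(n)=V(n+1)-V(n)$ satisfies $N\nabla V(n)=v'(u)+o(1)$.

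*Proof.* Let $S_{n,x}$ be the sum of independent $\mathrm{Bin}(n,1-x)$ and $\mathrm{Bin}(N-1-n,\beta)$ variables. Conditioning on all receptors but one gives

$$w_{n+1}(x)-w_n(x)=\rho(x)\,\mathbb E\,\nabla V(S_{n,x}),\qquad w_n'(x)=-n\,\mathbb E\,\nabla V(S_{n-1,x}).\tag{10}$$

By optimality, $\nabla V(n)$ lies between the values at $P=P_n$ and $P=P_{n+1}$ of

$$F(n+1,P)-F(n,P)=M_n(P)+P(w_{n+1}-w_n).\tag{11}$$

Put $\Gamma=\sup_{n,x}\mathbb E|\nabla V(S_{n,x})|$. Then $|\nabla V(n)|\le A/(n+1)+r\Gamma$ for all $n<N$. Since $S_{n,x}$ dominates $\mathrm{Bin}(N-1,u_-)$, we have $\mathbb E(1+S_{n,x})^{-1}\le1/(Nu_-)$. So $\Gamma\le A/N+r\Gamma$, that is, $\Gamma=O(1/N)$.

It follows that $|\nabla V(n)|\le A/(n+1)$ and $|w_n'|\le A$. In particular, $V$ and all regrets are $O(\log N)$.

By the Arzelà–Ascoli theorem, every subsequence of the interpolated functions $u\mapsto V(Nu)$ has a further subsequence that converges locally uniformly on $(0,1]$, say to $\tilde v$. Along it, concentration gives $w_n(x)=\tilde v(f_x(n/N))+o(1)$. Lemma 1(a) then gives, for each $u\in(0,1]$,

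$$\gamma-\tfrac12\log\tfrac N{2\pi e}+\tilde v(u)=\tfrac12\log u+\log\int e^{\tilde v(f_x(u))}\,\nu(dx)+o(1).$$

So $e^{\tilde v}$ solves (6), and uniqueness proves part 1. Part 2 follows from Lemma 1(b) and (c).

For part 3, put $\mathrm{err}(i)=N\nabla V(i)-v'(i/N)$ for $i\in\mathcal I\setminus\{N\}$, and $\mathrm{err}(i)=0$ otherwise. The variable $S_{n,x}/N$ has mean $f_x(u)-\beta/N$ and variance $O(1/N)$. So (10) gives

$$N(w_{n+1}-w_n)(x)=\varphi_{n/N}(x)+\rho(x)\,\mathbb E\,\mathrm{err}(S_{n,x})+O(1/N).\tag{12}$$

Insert this in (11), and use part 2 and (7). We obtain $\|\mathrm{err}\|_\infty\le r\|\mathrm{err}\|_\infty+o(1)$, which proves part 3. ∎

The next proposition gives the cost of using the law that is optimal for a nearby state. Its proof needs no information about where the mass points of $P_n$ lie.

**Proposition 3.** Let $m,n\in\mathcal I$ with $|n-m|\le N^{2/3}$. Put $\delta=(n-m)/N$, $\omega=\sqrt{\delta^2+1/N}$, $\varphi=\varphi_{m/N}$ and $J=J(m/N)$. Then, uniformly as $N\to\infty$,

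$$R(n,P_m)=\tfrac12J\delta^2+o(\omega^2),\qquad(P_n-P_m)\varphi=J\delta+o(\omega).\tag{13}$$

*Proof.* Let $P,P'$ be flat at every $j$ between $m$ and $n$. Let $\mathsf H$ be the Hellinger distance between their outputs under $W_{\max(m,n)}$. We claim that

$$[R(m,P')-R(n,P')]-[R(m,P)-R(n,P)]=\delta(P'-P)\varphi+o(\mathsf H^2+\omega^2).\tag{14}$$

By (11), the left side is $\operatorname{sgn}\delta$ times the sum, over $\min(m,n)\le j<\max(m,n)$, of

$$M_j(P')-M_j(P)+(P'-P)(w_{j+1}-w_j).$$

By Lemma 2 and data processing, the terms in $M_j$ contribute at most

$$A|\delta|\big(N^{-1/36}\mathsf H+N^{1/18}\mathsf H^2+1/N\big)$$

in absolute value. This is $o(\mathsf H^2+\omega^2)$ because $|\delta|\le N^{-1/3}$.

For the remaining terms use (12). Since $\rho(x)=\mathbb E[1-\beta-B_{j+1}|X=x]$, the function $\rho(x)\,\mathbb E\,\mathrm{err}(S_{j,x})$ is the conditional mean of a function of $B_1,\dots,B_{j+1}$ bounded by $\|\mathrm{err}\|_\infty$. Its integral against $P'-P$ is therefore $o(1)\mathsf H$. By (4), replacing $\varphi_{j/N}$ by $\varphi$ changes the integral by $O(|\delta|)(\mathsf H+1/N)$. Dividing by $N$ and summing over $j$ proves (14).

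First take $P=P_m$ and $P'=P_n$, and put $y=(P_n-P_m)\varphi$. Then

$$R(m,P_n)+R(n,P_m)=\delta y+o(\mathsf H^2+\omega^2).\tag{15}$$

The left side is at least $\mathsf H^2$ by (3), and $|y|\le A(\mathsf H+1/N)$ by (4). Hence $\mathsf H$ and $y$ are $O(\omega)$.

The variance of $\varphi$ under $P_m$ and under $P_n$ is $J+o(1)$, and $J\ge c$. So (3) and (5), with $\theta=y/J$, give

$$R(m,P_n)\ge\frac{y^2}{2J}-o(\omega^2).\tag{16}$$

Next take $P=P_m$ and $P'=(1+\delta(\varphi-P_m\varphi))P_m$. By the minimum formula in (1), $M_j(P')=(1+O(|\delta|))M_j(P_m)$, so $P'$ is flat at the required $j$. By the equality case of (3) and data processing, both $R(m,P')$ and the new $\mathsf H^2$ are at most

$$D(P'\|P_m)=\tfrac12J\delta^2+o(\omega^2).$$

Now (14) reads $R(m,P')-R(n,P')+R(n,P_m)=J\delta^2+o(\omega^2)$. Since $R(n,P')\ge0$,

$$R(n,P_m)\ge\tfrac12J\delta^2-o(\omega^2).\tag{17}$$

Inserting (16) and (17) in (15) gives $(y-J\delta)^2=o(\omega^2)$. Then (15) and (16) give the upper bound that matches (17). ∎

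**Theorem 1.** For fixed $0<a<b<1$ and $0<\beta<1$, as $N\to\infty$,

$$C_{fb}(N)-C(N)=\frac{\kappa+o(1)}N.$$

In particular, feedback strictly increases the capacity for all large $N$, and both capacities equal $\frac12\log\frac N{2\pi e}+\log\lambda+o(1)$.

*Proof.* All estimates below are uniform in $t$ and in the input.

*Step 1: separating the two noises.* Consider any input $X$ without feedback. Put $u_t=U_t/N$ and $\hat x_t=K_t/U_t$, with $\hat x_t=a$ if $U_t=0$. The binding and release noises are

$$\varepsilon_t=\hat x_t-X_t,\qquad\zeta_t=L_t/N-\beta(1-u_t).$$

Then $u_{t+1}=f_{\hat x_t}(u_t)+\zeta_t$. Starting from $\bar u_1=\hat u_1=\beta$, define

$$\bar u_{t+1}=f_{X_t}(\bar u_t),\qquad\hat u_{t+1}=f_{\hat x_t}(\hat u_t),\qquad\bar U_t=\lceil N\bar u_t\rceil.$$

The transmitter knows $\bar u_t$, and the receiver knows $\hat u_t$. The errors $\xi_t=u_t-\hat u_t$ and $\eta_t=\hat u_t-\bar u_t$ satisfy

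$$\xi_{t+1}=\rho(\hat x_t)\xi_t+\zeta_t,\qquad\eta_{t+1}=\rho(\hat x_t)\eta_t-\varepsilon_t\bar u_t.\tag{18}$$

Given $X$, the noises are $O(N^{-1/2})$ in every $L^p$. By (18), so are $\xi_t$ and $\eta_t$. Hence Proposition 3 applies to the pair $U_t,\bar U_t$ outside an event of negligible probability. That event does not affect any expectation below, since all integrands are $O(\log N)$. We may also interchange $J(u_t)$ and $J(\bar u_t)$ in second-moment terms at a cost of $O(N^{-3/2})$.

Given $X$ and $\mathcal G_t$, with $U_t\ge1$, the noises $\varepsilon_t,\zeta_t$ are independent and centered. Since $\rho(\hat x_t)=\rho(X_t)-\varepsilon_t$, (18) gives

$$\mathbb E[\xi_{t+1}|X]=\rho(X_t)\,\mathbb E[\xi_t|X]+O(N^{-3/2}),$$

$$\mathbb E[\xi_{t+1}\eta_{t+1}|X]=\rho(X_t)^2\,\mathbb E[\xi_t\eta_t|X]+O(N^{-3/2}).$$

Both conditional means vanish at $t=1$. Therefore

$$\mathbb E[\xi_t|X]=O(N^{-3/2}),\qquad\mathbb E[\xi_t\eta_t|X]=O(N^{-3/2}).\tag{19}$$

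Below, $\approx$ denotes equality up to an error that is $o(N^{-1/2})$ in $L^2$.

*Step 2: a lower bound for every input.* Apply (3) and (5) with $P=\pi_t$, $P'=P_{U_t}$, $\psi=\varphi_{\hat u_t}$ and $\theta=-\xi_t$. Since $\xi_t$ and $\hat u_t$ are $\mathcal G_t$-measurable,

$$\mathbb E\,R(U_t,\pi_t)\ge\mathbb E[\xi_t\Psi_t]-\tfrac12\mathbb E[J(u_t)\xi_t^2]-o(1/N),$$

where $\Psi_t=P_{U_t}\varphi_{\hat u_t}-\varphi_{\hat u_t}(X_t)$.

Expand $\varphi_{\hat u_t}=\varphi_{\bar u_t}+\eta_t\,\partial_u\varphi_{\bar u_t}+O(\eta_t^2)$. By (13),

$$P_{U_t}\varphi_{\bar u_t}\approx P_{\bar U_t}\varphi_{\bar u_t}+J(\bar u_t)(\xi_t+\eta_t).$$

In the term with $\partial_u\varphi$, Proposition 2 lets us replace $P_{U_t}$ by $P_{\bar U_t}$. Thus

$$\Psi_t\approx g_t(X)+\tilde g_t(X)\,\eta_t+J(\bar u_t)\,\xi_t$$

for uniformly bounded functions $g_t,\tilde g_t$ of the input. By (19), the first two terms contribute $O(N^{-3/2})$ to $\mathbb E[\xi_t\Psi_t]$. Hence

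$$\mathbb E\,R(U_t,\pi_t)\ge\tfrac12\mathbb E[J(u_t)\xi_t^2]-o(1/N).\tag{20}$$

*Step 3: an input that attains the bound.* Given $X^{t-1}$, draw $X_t$ from $P_{\bar U_t}$. This uses no feedback, and $\pi_t=\mathbb E[P_{\bar U_t}|\mathcal G_t]$. The chain rule gives

$$\mathbb E\,R(U_t,\pi_t)=\mathbb E\,R(U_t,P_{\bar U_t})-\iota_t,\tag{21}$$

where

$$\iota_t=\mathbb E\,D(P_{\bar U_t}W_{U_t}\|\pi_tW_{U_t})=I(X^{t-1};Y_t|\mathcal G_t).$$

By (13) and (19),

$$\mathbb E\,R(U_t,P_{\bar U_t})=\tfrac12\mathbb E[J(u_t)\xi_t^2]+\tfrac12\mathbb E[J(u_t)\eta_t^2]+o(1/N).\tag{22}$$

In particular, $\iota_t=O(1/N)$. We will show that $\iota_t$ cancels the term in $\eta_t$.

We first show that the receiver cannot predict $\eta_t$. By (18),

$$\mathbb E[\eta_{t+1}|\mathcal G_{t+1}]=\rho(\hat x_t)\,\mathbb E[\eta_t|\mathcal G_{t+1}]-\mathbb E[\varepsilon_t\bar u_t|\mathcal G_{t+1}].$$

Given $X^{t-1}$ and $\mathcal G_{t+1}$, the mean of $X_t$ is the posterior mean $\mu_{K_t}$ for the prior $P_{\bar U_t}$. Outside the negligible event, this prior is flat at $U_t$. Since $2(\mu_k-\hat\mu_k)^2\le d(\mu_k\|\hat\mu_k)$ and $\hat\mu_{K_t}=\hat x_t+O(1/N)$, the last term is $O(N^{-5/9})$ in $L^2$.

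Next, $\eta_t$ is determined by $X^{t-1}$ and $\mathcal G_t$, and $|\eta_t|\le N^{-1/3}$ except with negligible probability. Pinsker's inequality gives

$$\big\|\mathbb E[\eta_t|\mathcal G_{t+1}]-\mathbb E[\eta_t|\mathcal G_t]\big\|_1\le N^{-1/3}\sqrt{2\iota_t}+\text{negligible}=O(N^{-5/6}).$$

Therefore

$$\|\mathbb E[\eta_{t+1}|\mathcal G_{t+1}]\|_1\le r\|\mathbb E[\eta_t|\mathcal G_t]\|_1+O(N^{-5/9}).$$

Iterating from $\eta_1=0$ and interpolating with the $L^4$ bound yields $\mathbb E[\eta_t|\mathcal G_t]\approx0$.

By (13), $(P_{\bar U_t}-P_{U_t})\varphi_{u_t}\approx-J(u_t)(\xi_t+\eta_t)$. Subtracting the conditional mean given $\mathcal G_t$, we get

$$(P_{\bar U_t}-\pi_t)\varphi_{u_t}\approx-J(u_t)\eta_t.$$

Also, $\operatorname{Var}_{\pi_t}\varphi_{u_t}-J(u_t)\to0$ in $L^2$, by Proposition 2. So (5), with $\theta=-\eta_t$, gives

$$\iota_t\ge\tfrac12\mathbb E[J(u_t)\eta_t^2]-o(1/N).$$

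With (21) and (22), this proves

$$\mathbb E\,R(U_t,\pi_t)\le\tfrac12\mathbb E[J(u_t)\xi_t^2]+o(1/N).\tag{23}$$

*Step 4: averaging.* For each $N$, choose $T\ge N^3$ so large that the best rate of length $T$ without feedback is within $N^{-2}$ of $C$. By (9), the least average regret over $T$ epochs is $C_{fb}-C+o(1/N)$.

The input of Step 3 has average regret $O(1/N)$. Lemma 3 and (23) therefore give $C_{fb}-C\le(\kappa+o(1))/N$.

An input within $N^{-2}$ of the least average regret then also satisfies the hypothesis of Lemma 3. For that input, (20) gives the reverse inequality. ∎

We now convert the gain into a number of receptors.

**Theorem 2.** Under the same assumptions, for each fixed integer $k\ge0$,

$$C(N+k)-C_{fb}(N)=\frac{k-2\kappa+o(1)}{2N}.$$

Consequently, there is an integer $k_0=k_0(a,b,\beta)$ such that $C(N+k_0)>C_{fb}(N)$ for every $N\ge1$.

*Proof.* By Theorem 1, the formula follows once we show that

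$$C_{fb}(N+1)-C_{fb}(N)=\frac{1+o(1)}{2N}.$$

Consider $N+1$ receptors. Let $U_t$ count the unbound ones among the first $N$, and let $\chi_t$ indicate that the last one is unbound.

For the lower bound, use the feedback input $X_t\sim P_{U_t}$ designed for $N$ receptors. Epoch $t$ carries the information

$$\mathbb E\,I_{U_t}(P_{U_t})+\mathbb E[\chi_tM_{U_t}(P_{U_t})].$$

The first term averages to $C_{fb}(N)$. Given the inputs and the first $N$ receptors, $\chi_t$ has mean $\bar u_t$. Moreover,

$$u_{t+1}-\bar u_{t+1}=\rho(X_t)(u_t-\bar u_t)-\varepsilon_tu_t+\zeta_t,$$

so $u_t-\bar u_t=O(N^{-1/2})$ in $L^2$ even with feedback. By flatness, the second term is $(1+o(1))/(2N)$.

For the upper bound, use the laws $P^+_{U_t+\chi_t}$ that are optimal for $N+1$ receptors. A transmitter facing only $N$ receptors can produce this input by simulating the last one. By concavity of $I_n$, it then conveys in epoch $t$ at least

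$$\mathbb E\,I_{U_t+\chi_t}(P^+_{U_t+\chi_t})-\mathbb E[\chi_tM_{U_t}(P^+_{U_t+1})].$$

The first term averages to $C_{fb}(N+1)$. By symmetry, $\mathbb E[\chi_t|U_t+\chi_t=n]=n/(N+1)$. By flatness, the second term is again $(1+o(1))/(2N)$.

The last assertion follows because $C(N)$ is nondecreasing and unbounded. ∎

**Remark 1 (One receptor can suffice).** Take $\beta=1/2$ and $[a,b]=[1/4,3/4]$, so that $|\rho|\le1/4$ on $[a,b]$. By (7), $|v'|\le8/3$ on $[1/4,1]$, and hence $J\le4/9$. Stationarity gives $\mathbb E(z^*)^2\le1/5$. Thus $2\kappa\le4/45$, and one extra receptor beats feedback for all large $N$.

**Remark 2 (No number suffices for all parameters).** Fix a small absolute constant $s$, let $\beta\le s$, and choose $[a,b]$ so that $\rho$ ranges over $[s,2s]$. The interval $[\beta,\beta/(1-2s)]$ is invariant under the maps $f_x$ and contains $u^*$. On it, (7) gives $v'=(1+O(s))/(2\beta)$, with absolute constants.

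Hence $q_u$ is within a constant factor of the uniform law, and $\varphi_u=(\rho+O(s^2))/(2\beta)$. So $J(u^*)\ge c's^2/\beta^2$ for an absolute $c'>0$. Since $\mathbb E(z^*)^2\ge\beta/2$, we get $\kappa\to\infty$ as $\beta\to0$.

It remains to treat i.i.d. inputs. For $X_1,X_2,\dots$ i.i.d. with law $P$, let

$$u^P=\beta\sum_{i\ge0}\rho(X_1)\cdots\rho(X_i).$$

This variable has the stationary law of $\bar u_t$. Define

$$\Delta=\inf_P\ \mathbb E\,D(P\,\|\,q_{u^P}).$$

**Theorem 3.** Under the same assumptions, $\Delta>0$ and $C(N)-C_{iid}(N)\to\Delta$. Hence the least $N'$ with $C_{iid}(N')\ge C(N)$ is $(e^{2\Delta}+o(1))N$.

*Proof.* Under an i.i.d. input, $\pi_t=P$, and $U_t$ is a Markov chain that mixes uniformly in $P$. Its stationary version $U$ is $\mathrm{Bin}(N,u^P)$ given $u^P$. By (9),

$$C_{fb}-C_{iid}=\inf_P\mathbb E\,R(U,P).$$

By Theorem 1, it suffices to find the limit of this quantity.

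Suppose that $\log(dP/d\nu)$ is Lipschitz. Lemma 1(a) and Proposition 2 give, for $n\in\mathcal I$ and $u=n/N$,

$$R(n,P)=\log\lambda+v(u)-\tfrac12\log u+\int\Big(\log\frac{dP}{d\nu}(x)-v(f_x(u))\Big)P(dx)+o(1).$$

By (6), the right side is $D(P\|q_u)+o(1)$.

Any $P$ with finite $\int\log(dP/d\nu)\,dP$ is a weak limit of such laws along which this integral converges. To construct them, truncate the density above and below, smooth it, and normalize. The other terms of $\mathbb E\,D(P\|q_{u^P})$ are weakly continuous in $P$, since the series for $u^P$ converges uniformly. So the upper limit is at most $\Delta$.

Conversely, take nearly optimal laws $P^{(N)}$. Pass to a subsequence that realizes the lower limit and along which $P^{(N)}\to P$ weakly. Then $U/N\to u^P$ in law, and we may assume that the convergence is almost sure. By (3),

$$R(U,P^{(N)})\ge D(P^{(N)}W_U\|P_UW_U).$$

After division by $U$, the two outputs converge in law to $P$ and $q_{u^P}$. Lower semicontinuity of $D$ and Fatou's lemma show that the lower limit is at least $\mathbb E\,D(P\|q_{u^P})$. So the limit is $\Delta$, and this $P$ attains the infimum.

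If $\Delta=0$, then $q_{u^P}=P$ almost surely. In that case $P$ has a density, so $u^P$ has no atoms. But the derivative of $y\mapsto q_y\varphi_u$ at $y=u$ is $J(u)>0$. Hence the points of $\{u\in[u_-,1]:q_u=P\}$ are isolated, and this set is countable. This is a contradiction.

The formula for $N'$ follows by comparing the expansions of $C$ and $C_{iid}$. ∎

## V. Conclusion

For fixed binding and release parameters in $(0,1)$, the three capacities of the $N$-receptor channel are distinct for all large $N$. Input memory is worth a fixed fraction of the receptors. Feedback is worth a bounded number of them, and that number is set by the randomness of ligand release. Our estimates give no explicit threshold on $N$, and they do not decide the comparison when $k=2\kappa$.

## Appendix

**Lemma 1.** Let $w$ be Lipschitz on $[a,b]$. Put $Z=\int e^w\,d\nu$ and $q=e^w\nu/Z$, and let $P^*$ attain $\Lambda_n(w)$. The following hold, with constants that depend only on $a$, $b$ and the Lipschitz constant.

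(a) Both $\Lambda_n(w)$ and $I_n(q)+qw$ equal $\frac12\log\frac n{2\pi e}+\log Z+O(n^{-1/4})$.

(b) $P^*\psi=q\psi+O(n^{-1/8})$ for every 1-Lipschitz $\psi$.

(c) $2jM_j(P^*)=1+O(n^{-1/8})$ for $|j-n|\le n^{7/8}$.

Part (a) is a quantitative form of the asymptotics in [2].

*Proof.* (a) Let $p$ be the Lebesgue density of $q$, extended continuously by constants to $[0,1]$. It is Lipschitz and bounded away from $0$ and $\infty$. By Stirling's formula, $W_n(\cdot|x)$ has entropy $\frac12\log(2\pi enx(1-x))+O(n^{-1/2})$. For any $P$, with $Q=PW_n$, it follows that

$$I_n(P)+Pw=\tfrac12\log\frac n{2\pi e}+\log Z-\sum_kQ(k)\log\frac{nQ(k)}{p(k/n)}+O(n^{-1/2}).$$

The indices with $k/n$ within $n^{-1/4}$ of $[a,b]$ carry all but a negligible part of $Q$. Over these indices, $\sum p(k/n)/n=1+O(n^{-1/4})$. Apply the log-sum inequality to them and to the remaining indices separately. It shows that the sum in the display is at least $-O(n^{-1/4})$.

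For $P=q$, the number $nQ(k)$ is at most the mean of $p$ under the Beta$(k+1,n-k+1)$ law. That mean is $p(k/n)(1+O(n^{-1/2}))$, so the sum is at most $O(n^{-1/2})$.

(b) By (a) and (3), $D(qW_n\|P^*W_n)=O(n^{-1/4})$. Apply Pinsker's inequality and use $\mathbb E|K/n-X|\le n^{-1/2}$.

(c) By exchangeability, $M_j-M_{j+1}=I(B_{j+1};B_{j+2}|B_1,\dots,B_j)$. Bounding mutual information by $\chi^2$-divergence gives

$$0\le M_j-M_{j+1}\le A\,\mathbb E\big[\operatorname{Var}(X|B_1,\dots,B_j)^2\big]\le A\,\mathbb E\Big(X-\frac1j\sum_{i\le j}B_i\Big)^4\le\frac A{j^2}.$$

With $l=\lceil n^{7/8}\rceil$, the numbers $M_j(P^*)$ for $|j-n|\le l$ therefore differ by $O(n^{-9/8})$. Optimality of $P^*$ and (a) give

$$\sum_{j=n-l}^{n-1}M_j(P^*)\ge\Lambda_n(w)-\Lambda_{n-l}(w)=\frac l{2n}+O(n^{-1/4}),$$

$$\sum_{j=n}^{n+l-1}M_j(P^*)\le\Lambda_{n+l}(w)-\Lambda_n(w)=\frac l{2n}+O(n^{-1/4}).$$

Dividing by $l$ proves (c). ∎

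**Lemma 2.** Let $P,P'$ be flat at $n$, and let $\mathsf H=\mathsf H(PW_{n+1},P'W_{n+1})$. Then

$$n\,|M_n(P)-M_n(P')|\le A\big(n^{-1/36}\mathsf H+n^{1/18}\mathsf H^2+1/n\big).$$

*Proof.* By (2) and symmetry, it suffices to bound $\Phi_n(P)-\Phi_n(P')$ from above for large $n$. We omit negligible additive errors. Put $s=1/36$, $Q=PW_n$ and $Q^+=PW_{n+1}$. Let $\sigma=(P-P')W_{n+1}$, extended by zero to $\mathbb Z$.

Let $\mu_k$ be the posterior mean under $P$. Set $g_k=\mu_k$ if $|\mu_k-\hat\mu_k|\le n^{s-1/2}$, and $g_k=\hat\mu_k$ otherwise. By Jensen's inequality, $\mu_K-\hat\mu_K$ is $O(n^{-1/2})$ in every $L^p$. So the second case has negligible probability under $Q$.

With $\ell_k=\operatorname{logit}g_k-\operatorname{logit}\hat\mu_k$, we have

$$|\ell_k|\le An^{s-1/2},\qquad d(\hat\mu_k\|g_k)\le A\ell_k^2,\qquad\sum_kQ(k)\ell_k^2\le A\Phi_n(P).$$

Consider the function

$$d(x\|\hat\mu_k)-d(x\|g_k)=\ell_k(x-\hat\mu_k)-d(\hat\mu_k\|g_k).$$

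Its mean is $\Phi_n(P)$ under the input $P$. By (1), its mean is at most $\Phi_n(P')$ under the input $P'$. Direct calculation gives

$$W_n(k|x)=\tfrac{k+1}{n+1}W_{n+1}(k+1|x)+\tfrac{n+1-k}{n+1}W_{n+1}(k|x),$$

$$(x-\hat\mu_k)W_n(k|x)=\tfrac{(k+1)(n+1-k)}{(n+1)(n+2)}\big[W_{n+1}(k+1|x)-W_{n+1}(k|x)\big].$$

Therefore

$$\Phi_n(P)-\Phi_n(P')\le A\sum_k|\ell_k|\Big(|\sigma(k+1)-\sigma(k)|+n^{s-1/2}\big(|\sigma(k)|+|\sigma(k+1)|\big)\Big).\tag{24}$$

Since $\sigma$ is a difference of binomial mixtures, $|\sum_k\sigma(k)e^{ik\theta}|\le2e^{-cn\theta^2}$ for $|\theta|\le\pi$. Put $\tau=n^{1/2-s}$. Let $\Theta$ be a smooth function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Multiplying the transform by $\Theta(\tau\theta)$ changes it negligibly, so

$$\sigma(k+1)-\sigma(k)=\sum_jc_j\,\sigma(k-j),$$

where $c_j$ are the Fourier coefficients of $(e^{-i\theta}-1)\Theta(\tau\theta)$.

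These satisfy $|c_j|\le A_p\tau^{-2}(1+|j|/\tau)^{-p}$ for every $p$. Hence $\sum|c_j|\le A/\tau$, and the terms with $|j|>n^{(1-s)/2}$ are negligible. So (24) gives

$$\Phi_n(P)-\Phi_n(P')\le An^{s-1/2}\max_{|j|\le n^{(1-s)/2}}\sum_k|\ell_k|\,|\sigma(k-j)|.\tag{25}$$

For these $j$, we claim that $W_{n+1}(k-j|x)\le AW_n(k|x)$ up to a negligible error. If $|k-nx|\le n^{(1+s)/2}$, this holds because consecutive binomial probabilities in the relevant range have ratio $1+O(n^{(s-1)/2})$. Otherwise the left side is negligible. Integrating gives $Q^+(k-j)\le AQ(k)$.

Write $\phi=|\sqrt{PW_{n+1}}-\sqrt{P'W_{n+1}}|$. Then $|\sigma|\le2\sqrt{Q^+}\,\phi+\phi^2$ and $\sum\phi^2=\mathsf H^2$. By the Cauchy–Schwarz inequality,

$$\sum_k|\ell_k|\,|\sigma(k-j)|\le A\sqrt{\Phi_n(P)}\,\mathsf H+An^{s-1/2}\mathsf H^2.$$

Insert this in (25) and use $\Phi_n(P)=O(n^{-10/9})$. ∎

**Lemma 3.** For each $N$, take an input without feedback of length $T=T_N\to\infty$. If $\frac1T\sum_{t\le T}\mathbb E\,R(U_t,\pi_t)\to0$, then

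$$\frac NT\sum_{t\le T}\mathbb E[J(u_t)\xi_t^2]\to2\kappa.$$

*Proof.* Put $z_t=\sqrt N\xi_t$. The pair $(u_t,z_t)$ is $\mathcal G_t$-measurable, and

$$(u_{t+1},z_{t+1})=\big(f_{\hat x_t}(u_t)+\zeta_t,\ \rho(\hat x_t)z_t+\sqrt N\zeta_t\big).$$

Given $\mathcal G_t$, the variables $\hat x_t$ and $\zeta_t$ are independent. By the central limit theorem, $\sqrt N\zeta_t$ is within $o(1)$ of the centered normal law with variance $\beta(1-\beta)(1-u_t)$, in Wasserstein distance and uniformly in $u_t$. By (3) and Pinsker's inequality, the law of $K_t$ is within $\sqrt{2R(U_t,\pi_t)}$ of $P_{U_t}W_{U_t}$ in $\ell^1$.

Let $\mathcal P$ be the transition operator in Proposition 1, and let $\psi$ be bounded and Lipschitz. When $U_t\in\mathcal I$, Proposition 2 now gives

$$\big|\mathbb E[\psi(u_{t+1},z_{t+1})|\mathcal G_t]-\mathcal P\psi(u_t,z_t)\big|\le A_\psi\sqrt{R(U_t,\pi_t)}+o(1)(1+|z_t|).$$

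The fourth moments of $z_t$ are uniformly bounded, so the time-averaged laws of $(u_t,z_t)$ are tight. Averaging the last display shows that each of their limit points is invariant under $\mathcal P$. By uniqueness, they converge to the law of $(u^*,z^*)$. Since $J$ is continuous, the fourth-moment bound and (8) give the claim. ∎
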